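\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf Steady-State Criteria for Robust Output Feedback Consensus of Networked Heterogeneous Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives steady-state criteria for the consensus of heterogeneous nonlinear negative-imaginary (NI) plants coupled over an undirected connected graph by output strictly negative-imaginary (OSNI) controllers. The consensus theorem of Shi, Vladimirov and Petersen assumes both a steady-state gain bound and positive definiteness of a closed-loop storage function. The latter hypothesis is proved to be redundant for local consensus. If the controllers satisfy an observability-type condition, and the plant and controller storage functions separately satisfy definiteness and growth conditions, then consensus is global for every loop gain below the infimum of the gains that admit a steady state with unequal outputs. This margin is exact. If these storage functions also have no critical points outside their zero sets, then global consensus holds on a neighbourhood of a nominal gain if and only if consensus holds locally at that gain and nearby gains admit no such steady state. When the linearisation is nondegenerate, the local condition becomes the DC gain test of linear NI theory. Counterexamples show that the growth and critical point conditions cannot be omitted.
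\end{abstract}

\section{Introduction}
Negative-imaginary (NI) systems theory originates in the work of Lanzon and Petersen \cite{LP08,PL10} on structures with colocated force actuators and position sensors. Its central result reduces a dynamic question to a static one. Under conditions at infinite frequency, an NI system and a strictly NI system form a stable positive feedback loop exactly when the largest eigenvalue of the DC loop gain is less than one.

Nonlinear NI systems are defined in \cite{GMP18} by a dissipation inequality with supply rate $u^T\dot y$. They are closely related to the counterclockwise systems of Angeli \cite{Angeli06}, for which convergence and small-gain results under positive feedback are known. A frequency-domain notion, with a sufficient stability condition based on integral quadratic constraints, is studied in \cite{ZCK}. Nonlinear output strictly negative-imaginary (OSNI) systems are introduced in \cite{SVP21}.

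Consensus of heterogeneous linear NI plants under a DC gain condition was established in \cite{WLP15}. Shi, Vladimirov and Petersen \cite[Theorem 1]{SVP20} extended this result to nonlinear NI plants with OSNI controllers on the edges. Besides a steady-state gain bound, they assume that a storage function $W$ of the whole closed loop is positive definite. Their theorem is local, as Section~\ref{sec:counter} shows. Later work allows free body motion and linear feedthrough \cite{SPV23}, nonlinear feedthrough \cite{CSPR24}, and, for a single loop, static gradient feedback \cite{SM26}. Each of these results is a sufficient condition that again assumes a positive definite closed-loop storage function.

The closest attempt to derive this hypothesis is due to Ghallab and Petersen \cite[Lemma 8]{GP22}, following \cite{GMP18}. They consider a single loop in which each system has a unique equilibrium for every constant input, and they impose a continuity condition, a sign condition and a norm contraction on the steady-state loop map. The contraction is stronger than the bound in \cite{SVP20} and is needed for their iteration to converge \cite[Remark 3]{GP22}. Uniqueness already fails for the first pendulum in the example of \cite{SVP20}.

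This paper makes two contributions. Theorem~\ref{thm:margin} shows that the hypothesis on $W$ can be deleted from the local theorem of \cite{SVP20}, with no assumption on the existence or uniqueness of forced equilibria. Under separate growth conditions on the plants and the controllers, it gives global consensus with an exact gain margin. Theorem~\ref{thm:iff} adds the assumption that the open-loop storage functions have no critical points outside their zero sets, and gives a necessary and sufficient condition for global consensus that persists under small changes of gain. For networks with a nondegenerate linearisation, this condition involves only steady states and the linearised DC gain. The setting includes the free body and feedthrough models of \cite[Theorem 2]{SPV23} and \cite[Theorem 4]{CSPR24}.

The main tool is an auxiliary loop whose gain depends on the energy stored in the plants. It combines the nonlinear rescaling of storage functions \cite{ST95} with the method of a priori bounds \cite{Schaefer55}. Theorem~\ref{thm:iff} also uses the mountain pass construction \cite{AR73} and the monotonicity trick of Struwe and Jeanjean \cite{Struwe88,Jeanjean99}. The versions needed here are proved in full.

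Notation: $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product and $Dh$ is the Jacobian of $h$. The closure and boundary of a set $S$ are $\mathrm{cl}\,S$ and $\partial S$. A function is positive definite near the origin if it vanishes there and is positive on a punctured neighbourhood. It is radially unbounded if it tends to $+\infty$ with the norm of its argument. We set $\inf\emptyset=\infty$.

Graph theory preliminaries: $\mathcal G$ is an undirected connected graph with $N$ nodes and $l$ edges, each given an arbitrary orientation. Row $k$ of the incidence matrix $\mathcal Q=[q_{ki}]\in\mathbb R^{l\times N}$ has the entry $1$ at the initial node of edge $k$, the entry $-1$ at its terminal node, and zeros elsewhere.

\section{Preliminaries}
We use the definitions of \cite{SPV23,CSPR24}, with feedthrough in gradient form as in \cite{SM26}. Consider the system
\begin{equation}\label{eq:sys}
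\dot x=f(x,u),\qquad y=h(x)+\nabla\Phi(u),
\end{equation}
where $u,y\in\mathbb R^m$, the functions $h$ and $\Phi$ are of class $C^1$, and $f$ and $\nabla\Phi$ are locally Lipschitz. As usual, $f$, $h$, $\Phi$ and $\nabla\Phi$ vanish at the origin. We write $\dot h=Dh(x)f(x,u)$.

\begin{definition}
The system (\ref{eq:sys}) is nonlinear NI if it has a $C^1$ storage function $V\geq0$, with $V(0)=0$, such that $\dot V\leq u^T\dot h$ for all $x$ and $u$.
\end{definition}

\begin{definition}
The system (\ref{eq:sys}) is nonlinear OSNI if it has such a storage function with $\dot V\leq u^T\dot h-\epsilon|\dot h|^2$ for some constant $\epsilon>0$.
\end{definition}

The definitions in \cite{SVP20} are the case in which $\Phi=0$ and $V$ is positive definite.

\section{Robust output feedback consensus}
Node $i$ carries a nonlinear NI plant $H_{pi}$ without feedthrough, with input $u_{pi}$ and output $y_{pi}$. Edge $k$ carries a nonlinear OSNI controller $H_{ck}$. For a loop gain $\lambda>0$, the protocol is
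\begin{equation}\label{eq:protocol}
u_{pi}=\lambda\sum_{k=1}^l q_{ki}H_{ck}\Big(\sum_{j=1}^N q_{kj}y_{pj}\Big).
\end{equation}
The protocol of \cite{SVP20} has $\lambda=1$.

Let $U_p$ and $Y_p$ be the stacked plant inputs and outputs. The networked plant $\hat{\mathcal H}_p$ has input $u$ and output $y$, where $U_p=(\mathcal Q^T\otimes I_m)u$ and $y=(\mathcal Q\otimes I_m)Y_p$. The stacked controllers form a system $\mathcal H_c$ with input $v$ and output $w$. We write
\begin{align*}
\hat{\mathcal H}_p:&\quad \dot x=f_p(x,u),\quad y=h_p(x),\\
\mathcal H_c:&\quad \dot z=f_c(z,v),\quad w=h_c(z)+\nabla\Phi(v),
\end{align*}
so that (\ref{eq:protocol}) reads $v=y$, $u=\lambda w$. Let $V_p$ and $V_c$ be the sums of the plant and controller storage functions. Adding the individual inequalities and using $U_p^T\dot Y_p=u^T\dot y$, as in \cite[Lemmas 1 and 2]{SVP20}, gives an $\epsilon>0$ with
\begin{equation}\label{eq:diss}
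\dot V_p\leq u^T\dot y,\qquad \dot V_c\leq v^T\dot h_c-\epsilon|\dot h_c|^2.
\end{equation}
The proofs apply to any realisation of $\hat{\mathcal H}_p$ with a storage function satisfying (\ref{eq:diss}). For plants with free body motion, $x$ may therefore consist of relative coordinates.

For the closed-loop state $X=(x,z)$, define
\begin{gather*}
E=V_c(z)-h_p(x)^Th_c(z)-\Phi(h_p(x)),\\
W_\lambda=\lambda^{-1}V_p+E,\qquad M=\max\{V_p,E\}.
\end{gather*}
The function assumed to be positive definite in \cite{SVP20,SPV23,CSPR24} is $W_1$.

\begin{definition}
A solution reaches consensus if it exists for all $t\geq0$ and $y(t)\to0$. Since $\mathcal G$ is connected, this means that $y_{pi}(t)-y_{pj}(t)\to0$ for all $i,j$. Consensus is \emph{local} if it is reached from every initial state in a neighbourhood of the origin, and \emph{global} if it is reached from every initial state. \emph{Robust global consensus} holds at $\bar\lambda$ if global consensus holds for all gains in a neighbourhood of $\bar\lambda$.
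\end{definition}

\begin{definition}
A \emph{steady state} with gain $\lambda$ is a bounded closed-loop solution on $[0,\infty)$ along which $y$ and $w$ are constant. It is \emph{disagreeing} if $y\neq0$. The set of gains that admit a disagreeing steady state is denoted by $\Lambda$, and $\lambda_*=\inf\Lambda$.
\end{definition}

The plants may keep moving in a steady state, provided that their output differences are constant. Global consensus clearly fails at every gain in $\Lambda$.

The following assumptions concern $\hat{\mathcal H}_p$ and $\mathcal H_c$ separately.

\begin{assumption}\label{as:obs}
If $h_c(z(t))$ is constant on an interval of positive length, then $v(t)$ is constant on that interval.
\end{assumption}

\begin{assumption}\label{as:def}
$V_c$ is positive definite near the origin, and one of the following holds.

(A) $V_p$ is positive definite near the origin.

(B) $V_p+|h_p|^2$ is positive definite near the origin, and there is a $\delta>0$ such that $v^Tw\leq-\delta|v|^2$ along every trajectory of $\mathcal H_c$ on $[0,\infty)$ with constant $v$ and $w$.
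\end{assumption}

Case (A) covers \cite{SVP20}, and case (B) allows free body motion. The next assumption is not needed for the local result.

\begin{assumption}\label{as:growth}
The two functions required to be definite in Assumption~\ref{as:def} are positive definite everywhere and radially unbounded. Also, $|h_c(z)|/V_c(z)\to0$ as $|z|\to\infty$.
\end{assumption}

\begin{remark}
For a radially unbounded $V_c$, the last condition holds if, for each constant input, some compact set is entered by every trajectory of $\mathcal H_c$. Indeed, $V_c-v^Th_c$ is nonincreasing under the constant input $v$, so it is then bounded below. Taking for $v$ large positive and negative multiples of the coordinate vectors gives the claim.
\end{remark}

We first establish four lemmas.

\begin{lemma}\label{lem:M}
Under Assumption~\ref{as:def}, $M$ is positive definite near the origin. If Assumption~\ref{as:growth} also holds, then $M$ is positive definite and radially unbounded, and $E\geq e(h_p(x))$ for a continuous function $e$ with $e(0)=0$.
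\end{lemma}
\begin{proof}
Under Assumption~\ref{as:growth}, let $Z$ be the whole controller state space. Otherwise, let $Z$ be a closed ball about the origin on which $V_c$ is positive definite. Put
\begin{equation}\label{eq:e}
e(v)=\min_{z\in Z}\big[V_c(z)-v^Th_c(z)\big]-\Phi(v).
\end{equation}
Under Assumption~\ref{as:growth}, the bracket tends to infinity with $|z|$, uniformly for bounded $v$. Hence the minimisers form a nonempty compact set for either choice of $Z$. The function $e+\Phi$ is finite and concave, so $e$ is locally Lipschitz. Moreover, $e(0)=0$ and $E\geq e(h_p(x))$ for $z\in Z$.

Consider case (B). If $Z$ is a ball, restrict $v$ to a ball about the origin on which the bracket in (\ref{eq:e}) is positive for all $z\in\partial Z$. The minimum of the bracket is at most zero, and its derivative under the constant input $v$ is at most $-\epsilon|\dot h_c|^2$. A trajectory starting at a minimiser $z_v$ therefore remains among the minimisers and has the constant output $w_v=h_c(z_v)+\nabla\Phi(v)$. For $0<s<1$, the function
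\[
\tau\mapsto V_c(z_{sv})-\tau v^Th_c(z_{sv})-\Phi(\tau v)
\]
is at least $e(\tau v)$, with equality at $\tau=s$. Thus, for almost every $s$,
\[
\frac{d}{ds}e(sv)=-v^Tw_{sv}\geq\delta s|v|^2.
\]
Integration gives $e(v)\geq\delta|v|^2/2$, so $M\geq\max\{V_p,\delta|h_p|^2/2\}$ on the region considered.

In case (A) we use $M\geq V_p$ instead. In both cases, $M=0$ forces $x=0$ on this region, and then $z=0$ because $E(0,z)=V_c(z)$. Under Assumption~\ref{as:growth}, a bound on $M$ bounds $x$, hence $h_p(x)$, and hence $z$.
\end{proof}

Call a $C^2$ function $\psi:[0,\infty)\to[0,\infty)$ a \emph{scaling} if $\psi(0)=0$ and $\psi'>0$. With a scaling we associate the function $F_\psi=\psi(V_p)+E$ and the auxiliary loop
\begin{equation}\label{eq:aux}
v=y,\qquad u=\frac{w}{\psi'(V_p(x))}.
\end{equation}
This loop has a locally Lipschitz vector field and is used only in the proofs. The choice $\psi(s)=s/\lambda$ gives the protocol (\ref{eq:protocol}) and $F_\psi=W_\lambda$.

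\begin{lemma}\label{lem:decrease}
Under Assumption~\ref{as:obs}, $F_\psi$ is nonincreasing along the solutions of (\ref{eq:aux}). If it is constant on an interval, then so are $y$, $w$, $V_p$ and $E$.
\end{lemma}
\begin{proof}
By (\ref{eq:diss}) and (\ref{eq:aux}),
\[
\frac{d}{dt}\psi(V_p)\leq w^T\dot y,\qquad
\dot E\leq-w^T\dot y-\epsilon|\dot h_c|^2.
\]
Hence $\dot F_\psi\leq-\epsilon|\dot h_c|^2$. If $F_\psi$ is constant, then so is $h_c(z)$. Assumption~\ref{as:obs} makes $y=v$ constant, and therefore $w$ is constant. The two inequalities now show that $\psi(V_p)$ and $E$ are nonincreasing. Their sum is constant, so both are constant.
\end{proof}

\begin{lemma}\label{lem:limit}
Let Assumption~\ref{as:obs} hold, and fix a gain $\lambda$.

(a) If $\lambda\notin\Lambda$, then every bounded solution reaches consensus.

(b) Under Assumptions~\ref{as:def} and~\ref{as:growth}, a solution with $W_\lambda(X(0))<0$ does not reach consensus.
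\end{lemma}
\begin{proof}
Part (a) is the invariance argument of \cite{SVP20}. The $\omega$-limit set of a bounded solution is compact and invariant, and $W_\lambda$ is constant on it. By Lemma~\ref{lem:decrease}, it consists of steady states, so $y=0$ on it. For (b), consensus would give $W_\lambda(X(0))\geq W_\lambda(X(t))\geq e(y(t))\to0$.
\end{proof}

The next lemma turns a negative value of the storage function into a steady state of the original protocol.

\begin{lemma}\label{lem:min}
Let Assumption~\ref{as:obs} hold and let $\psi$ be a scaling. Let $\mathcal B$ be either the whole state space or a closed ball with $F_\psi\geq0$ on $\partial\mathcal B$. Suppose that $\{X\in\mathcal B:F_\psi\leq0\}$ is compact and contains a point where $F_\psi<0$. Then $\min_{\mathcal B}F_\psi$ is attained along a disagreeing steady state with gain $1/\psi'(s)$ for some $s\geq0$.
\end{lemma}
\begin{proof}
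Start the loop (\ref{eq:aux}) at a minimiser. Along the solution, $F_\psi$ does not exceed its negative minimum. The solution therefore cannot reach $\partial\mathcal B$ and stays in the compact set of minimisers for all $t\geq0$. By Lemma~\ref{lem:decrease}, $y$ and $w$ are constant and $V_p$ has a constant value $s$. Thus the solution is a steady state with the constant gain $1/\psi'(s)$. It is disagreeing, since $y=0$ would give $F_\psi=\psi(V_p)+V_c\geq0$.
\end{proof}

We shall also use the following comparison. For $0<\lambda<\lambda'$,
\begin{equation}\label{eq:compare}
W_\lambda=W_{\lambda'}+\Big(\frac1\lambda-\frac1{\lambda'}\Big)V_p,\qquad W_\lambda\geq E.
\end{equation}
Under Assumptions~\ref{as:def} and~\ref{as:growth}, this has two consequences. If $W_{\lambda'}$ is bounded below, then an upper bound on $W_\lambda$ bounds $M$, so $W_\lambda$ is radially unbounded. If $W_{\lambda'}(X)\geq0$ and $X\neq0$, then $W_\lambda(X)>0$, since otherwise $M(X)=0$.

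\begin{theorem}\label{thm:margin}
Consider nonlinear NI plants and nonlinear OSNI controllers connected over $\mathcal G$ by (\ref{eq:protocol}). Suppose that Assumptions~\ref{as:obs} and~\ref{as:def} hold.

(a) If $\Lambda\cap(0,\lambda]=\emptyset$, then $W_\lambda$ is positive definite near the origin, the origin is Lyapunov stable, and local consensus holds at the gain $\lambda$.

\noindent Suppose that Assumption~\ref{as:growth} also holds.

(b) For $0<\lambda<\lambda_*$, the function $W_\lambda$ is positive definite and radially unbounded, all solutions are bounded, and global consensus holds. No larger number can replace $\lambda_*$.

(c) Suppose that the values of $y$ in the steady states with gains in $(0,\lambda']$ form a bounded set. Then, for $0<\lambda<\lambda'$, all solutions are bounded, and global consensus holds if and only if $\lambda\notin\Lambda$.
\end{theorem}
\begin{proof}
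(a) Let $\mathcal B$ be a closed ball about the origin on which $M$ is positive definite, and put $a=\min_{\partial\mathcal B}M>0$. Take
\[
\psi(s)=s/\lambda+L\max\{s-a/2,0\}^3,
\]
with $L>0$ so large that $\psi(a)\geq\max_{\mathcal B}|E|$. At each point of $\partial\mathcal B$, either $E\geq a$ or $V_p\geq a$, so $F_\psi\geq0$ there. Since $1/\psi'\leq\lambda$, Lemma~\ref{lem:min} gives $F_\psi\geq0$ on $\mathcal B$. Hence $W_\lambda\geq0$ on the open set $\mathcal N=\{X\in\mathcal B:M<a/2\}$.

Suppose that $X_0\in\mathcal N$ and $W_\lambda(X_0)=0$. While the solution from $X_0$ remains in $\mathcal N$, we have $W_\lambda=0$ along it, so $M$ is constant by Lemma~\ref{lem:decrease}. It therefore stays for all time in the compact subset $\{X\in\mathcal B:M=M(X_0)\}$ of $\mathcal N$, and is a steady state. Since $\lambda\notin\Lambda$, we have $y=0$ and $E=V_c\geq0$. Then $W_\lambda(X_0)=0$ gives $M(X_0)=0$, so $X_0=0$. Thus $W_\lambda$ is positive definite on $\mathcal N$. Lyapunov stability follows, and Lemma~\ref{lem:limit}(a) gives local consensus.

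For (b) and (c), we first prove the following claim for any $\lambda'>0$. If $W_{\lambda'}(X_0)<0$, then there is a disagreeing steady state with gain at most $\lambda'$ and
\begin{equation}\label{eq:claim}
e(y)\leq W_{\lambda'}(X_0).
\end{equation}
Fix an integer $j_0>V_p(X_0)$. For integers $j>j_0$, put
\[
\beta_j=\max\{-E(X):V_p(x)\leq j+1,\ E(X)\leq0\}.
\]
The set in this maximum contains the origin and is compact by Lemma~\ref{lem:M}. Choose a scaling with $\psi(s)=s/\lambda'$ on $[0,j_0]$, with $\psi'\geq1/\lambda'$ everywhere, and with $\psi(j)>\beta_j$ for all $j>j_0$. If $j\leq V_p\leq j+1$ and $j>j_0$, then $F_\psi\geq\psi(j)-\beta_j>0$. Hence the closed set $\{F_\psi\leq0\}$ lies in $\{M\leq j_0+1\}$ and is compact. Lemma~\ref{lem:min} gives a disagreeing steady state with gain at most $\lambda'$, along which
\[
e(y)\leq E\leq\min F_\psi\leq F_\psi(X_0)=W_{\lambda'}(X_0).
\]
This proves the claim.

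(b) Choose $\lambda'\in(\lambda,\lambda_*)$. The claim gives $W_{\lambda'}\geq0$ everywhere. By (\ref{eq:compare}), $W_\lambda$ is positive definite and radially unbounded. All solutions are therefore bounded, and Lemma~\ref{lem:limit}(a) applies. Any interval $(0,\lambda'')$ with $\lambda''>\lambda_*$ contains a point of $\Lambda$, where global consensus fails.

(c) By (\ref{eq:claim}) and the continuity of $e$, the function $W_{\lambda'}$ is bounded below. By (\ref{eq:compare}), $W_\lambda$ is radially unbounded, so all solutions are bounded. Lemma~\ref{lem:limit}(a) and the definition of $\Lambda$ give the equivalence.
\end{proof}

We now compare with \cite{SVP20}, where $\Phi=0$ and all storage functions are positive definite. Assumptions 1 and 2 of that paper imply the following property.

(S1) On any interval, a constant controller output implies a constant controller input, and a zero output implies a zero input.

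\noindent Its Assumption 3 concerns the cascade of $\hat{\mathcal H}_p$ and $\mathcal H_c$, started from any initial state.

(S2) If a constant input $u$ produces a constant output $w$, then $u^Tw\leq\gamma|u|^2$ with $0<\gamma<1$.

\begin{corollary}\label{cor:source}
Suppose that $\Phi=0$, that all plant and controller storage functions are positive definite, and that (S1) and (S2) hold. Then $W_1$ is positive definite near the origin and local consensus holds at $\lambda=1$, even if $\gamma$ depends on the trajectory. If $\gamma$ is a single constant and Assumption~\ref{as:growth} holds, then global consensus holds for all $0<\lambda<1/\gamma$.
\end{corollary}
\begin{proof}
Assumptions~\ref{as:obs} and~\ref{as:def}(A) hold. In a steady state, $u=\lambda w$, so (S2) gives $|w|^2\leq\gamma\lambda|w|^2$. If $\gamma\lambda<1$, then $w=0$, and $y=0$ by (S1). Thus $\Lambda\cap(0,1]=\emptyset$, and $\lambda_*\geq1/\gamma$ when $\gamma$ is a single constant. Apply Theorem~\ref{thm:margin}.
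\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 2]{SPV23} and \cite[Theorem 4]{CSPR24} give Assumption~\ref{as:obs}, the inequality in Assumption~\ref{as:def}(B), and $u^Ty\geq0$ for constant $u$ and $y$. A steady state then satisfies $0\leq u^Ty\leq-\lambda\delta|y|^2$, so $\Lambda=\emptyset$. By Theorem~\ref{thm:margin}(a), their hypothesis on $W_1$ can be reduced to the separate definiteness of $V_c$ and of $V_p+|h_p|^2$ near the origin. Both follow from that hypothesis, on setting $x=0$ and $z=0$ in turn.
\end{remark}

\begin{remark}
The set $\Lambda$ is determined by the constant input-output pairs of bounded trajectories of $\hat{\mathcal H}_p$ and $\mathcal H_c$. Hence global consensus for $\lambda<\lambda_*$ survives any change of the dynamics that creates no new pairs and preserves (\ref{eq:diss}) and Assumptions~\ref{as:obs}--\ref{as:growth}.
\end{remark}

Theorem~\ref{thm:margin} uses the steady states at all gains below the nominal one. We next give a criterion that uses only nearby gains. It requires the following assumption, which holds for the sums $V_p$ and $V_c$ whenever it holds for their terms.

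\begin{assumption}\label{as:well}
$\nabla V_p(x)\neq0$ whenever $V_p(x)>0$, and $\nabla V_c(z)\neq0$ whenever $V_c(z)>0$.
\end{assumption}

We call the network \emph{nondegenerate} if the following hold. The functions $V_p$, $V_c$ and $\Phi$ are of class $C^2$ near the origin. The Hessians $P=\nabla^2V_p(0)$ and $R=\nabla^2V_c(0)$ are positive definite. The maps $f_p$ and $f_c$ are differentiable at the origin, and both linearisations have invertible state matrices. In this case, let $G$ and $K$ be the DC gain matrices of the linearisations of $\hat{\mathcal H}_p$ and $\mathcal H_c$. The next lemma is the standard linear NI calculation (compare \cite[Lemma 6]{GP22}).

\begin{lemma}\label{lem:lin}
For a nondegenerate network, $KG$ has real eigenvalues. Let $r$ be the largest. If $\lambda r<1$, then $W_\lambda$ is positive definite near the origin. If $\lambda r>1$, then $W_\lambda$ takes negative values arbitrarily close to the origin.
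\end{lemma}
\begin{proof}
Let $(A,B,C)$ be the linearisation of $\hat{\mathcal H}_p$. The quadratic terms of (\ref{eq:diss}) give $(Px-C^Tu)^T(Ax+Bu)\leq0$. Substituting $x=\xi+P^{-1}C^Tu$ yields
\[
\xi^TPA\xi+\xi^TP(AP^{-1}C^T+B)u\leq0
\]
for all $\xi$ and $u$. Hence $B=-AP^{-1}C^T$ and $G=CP^{-1}C^T$. In the same way, $K=C_cR^{-1}C_c^T+\nabla^2\Phi(0)$, where $C_c=Dh_c(0)$. With $\tilde z=z-R^{-1}C_c^TCx$, we obtain
\[
2W_\lambda=x^T(\lambda^{-1}P-C^TKC)x+\tilde z^TR\tilde z+o(|X|^2).
\]
The symmetric matrix $P^{-1/2}C^TKCP^{-1/2}$ has the same nonzero eigenvalues as $KG$, and the assertions follow.
\end{proof}

\begin{theorem}\label{thm:iff}
Consider the network of Theorem~\ref{thm:margin} under Assumptions~\ref{as:obs}--\ref{as:well}. For $\bar\lambda>0$, the following are equivalent.

(i) Robust global consensus holds at $\bar\lambda$.

(ii) $\bar\lambda\notin\mathrm{cl}\,\Lambda$, and local consensus holds at $\bar\lambda$.

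\noindent If the network is nondegenerate, they are also equivalent to

(iii) $\bar\lambda\notin\mathrm{cl}\,\Lambda$ and $\bar\lambda r<1$.

\noindent When these conditions hold, all solutions are bounded for every gain near $\bar\lambda$.
\end{theorem}
\begin{proof}
Condition (i) implies (ii) by the definitions. By Lemma~\ref{lem:limit}(b), it also implies $W_\lambda\geq0$ for some $\lambda>\bar\lambda$. In the nondegenerate case, Lemma~\ref{lem:lin} then gives $\lambda r\leq1$, and hence (iii).

Each of (ii) and (iii) implies that $W_{\bar\lambda}\geq0$ near the origin, by Lemma~\ref{lem:limit}(b) and Lemma~\ref{lem:lin}, respectively. Each also provides $0<\lambda_1<\bar\lambda<\lambda_2$ with
\begin{equation}\label{eq:gap}
[\lambda_1,\lambda_2]\cap\Lambda=\emptyset.
\end{equation}
We deduce (i) from these two facts. Steps 1--3 prove that $W_{\bar\lambda}\geq0$ everywhere. Suppose instead that $W_{\bar\lambda}(X_0)<0$.

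\emph{Step 1: Paths whose highest parts lie in a compact set.}
Write $F_\mu=\mu V_p+E=W_{1/\mu}$. By continuity, there is a nonempty open interval $\mathcal J\subset(1/\bar\lambda,1/\lambda_1)$ on which $F_\mu(X_0)<0$. For $\mu\in\mathcal J$, define
\[
c(\mu)=\inf_\pi\max_{s\in[0,1]}F_\mu(\pi(s)),
\]
where $\pi$ ranges over the continuous paths from $0$ to $X_0$. By (\ref{eq:compare}), $F_\mu$ is positive definite on a closed ball about the origin. Every path crosses the boundary of this ball, so $c(\mu)>0$.

The function $c$ is finite and nondecreasing, so it is differentiable at some $\mu\in\mathcal J$. Fix this $\mu$, and put $F=F_\mu$, $\bar c=c(\mu)$ and $L=c'(\mu)+2$. For every small $\tau\in(0,1)$, we have $c(\mu+\tau)\leq\bar c+(L-1)\tau$. Hence there is a path $\pi_\tau$ along which
\begin{equation}\label{eq:path}
F+\tau V_p\leq\bar c+L\tau.
\end{equation}
Every point of $\pi_\tau$ with $F\geq\bar c$ therefore lies in
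\[
\mathcal K=\{X:V_p\leq L,\ E\leq\bar c+L\}.
\]
This set is independent of $\tau$ and is compact by Lemma~\ref{lem:M}.

\emph{Step 2: A deformation that lowers the level $\bar c$.}
The closed-loop flow alone is not enough, because synchronised motions need not dissipate energy. We precede it by a descent flow. Write the open set $\{\nabla F\neq0\}$ as a countable union of open balls $\mathcal B_j$, $j\geq1$, each with a unit vector $d_j$ such that $d_j^T\nabla F<0$ on $\mathcal B_j$. The vector field
\[
\Gamma(X)=\sum_{j}2^{-j}\min\{1,\mathrm{dist}(X,\mathcal B_j^{\,\mathrm c})\}\,d_j
\]
is bounded and Lipschitz. It vanishes at the critical points of $F$, and $\Gamma^T\nabla F<0$ elsewhere. Let $\eta_t$ be its flow.

Let $g$ be the closed-loop vector field with gain $1/\mu$, and let $\varphi_t$ be the flow of $g/(1+|g|)$. This flow is complete and has the same forward orbits as the closed loop. The function $F$ is nonincreasing along both flows. Thus the open sets
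\[
\mathcal O_T=\{X:F(\varphi_T(\eta_1(X)))<\bar c\},\qquad T\geq0,
\]
increase with $T$ and contain $\{F<\bar c\}$.

We claim that they also cover $\{F=\bar c\}$. Suppose that $F(X)=\bar c$ and that $X$ belongs to none of them. Taking $T=0$ shows that $\nabla F(X)=0$, so $\eta_1(X)=X$. Hence $F$ is constant along the closed-loop solution from $X$. By Lemma~\ref{lem:decrease}, so are $y$, $w$ and $M$. The solution is therefore bounded and is a steady state, and (\ref{eq:gap}) gives $y=0$. The equation $\nabla F(X)=0$ reads
\[
\nabla V_c(z)=Dh_c(z)^Ty,\qquad \mu\nabla V_p(x)=Dh_p(x)^Tw.
\]
By Assumption~\ref{as:well}, the first equation gives $V_c(z)=0$. Hence $z=0$ and $w=0$, and the second equation gives $V_p(x)=0$. Thus $F(X)=0<\bar c$, a contradiction.

\emph{Step 3: A path below the level $\bar c$.}
By compactness, one set $\mathcal O_T$ contains $\mathcal K\cap\{F\leq\bar c\}$. The compact set $\mathcal K\setminus\mathcal O_T$ is then either empty or has $\min F>\bar c$. By (\ref{eq:path}), the whole of $\pi_\tau$ lies in $\mathcal O_T$ when $\tau$ is small. Its image under $\varphi_T\circ\eta_1$ is a path on which $F<\bar c$. Join $0$ and $X_0$ to the ends of this path along the two flows. On these added arcs, $F\leq0$. We obtain a path from $0$ to $X_0$ with $\max F<\bar c$, contrary to the definition of $\bar c$. Hence $W_{\bar\lambda}\geq0$ everywhere.

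\emph{Step 4: Gains above $\bar\lambda$.}
By (\ref{eq:compare}), $W_{\lambda_1}$ is radially unbounded. Suppose that $W_{\lambda_2}(X_1)<0$. Choose a scaling with $1/\lambda_2\leq\psi'\leq1/\lambda_1$, with $\psi(s)=s/\lambda_2$ on $[0,V_p(X_1)]$, and with $\psi'(s)=1/\lambda_1$ for large $s$. Then $F_\psi(X_1)<0$. Also, $F_\psi-W_{\lambda_1}$ is bounded, so $\{F_\psi\leq0\}$ is compact. Lemma~\ref{lem:min} now contradicts (\ref{eq:gap}). Therefore $W_{\lambda_2}\geq0$.

For every $\lambda\in(\lambda_1,\lambda_2)$, it follows from (\ref{eq:compare}) that $W_\lambda$ is radially unbounded. All solutions are bounded, and they reach consensus by Lemma~\ref{lem:limit}(a).
\end{proof}

\begin{remark}
For a nondegenerate linear network, averaging a steady state over time gives $y=\lambda GKy$, and each solution of this equation comes from an equilibrium. Hence $\Lambda$ consists of the reciprocals of the positive eigenvalues of $KG$, and (iii) reduces to the usual DC gain condition $\bar\lambda r<1$.
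\end{remark}

\section{Examples}
\subsection{The exact gain margin of a pendulum network}
We first apply the results to the three pendulums of \cite{SVP20}. Their equations are
\[
J_i\ddot\theta_i+\sigma_i(\theta_i)=u_{pi},\qquad
\sigma_i(\theta)=\kappa_i\theta+b_i\sin\theta,
\]
with $y_{pi}=\theta_i$, $J_i>0$, $\kappa=(3,5,6)$ and $b=(4.9,4.41,3.92)$. The graph has the edges $(1,2)$ and $(2,3)$. The controllers are $\dot z_k=\alpha_k(v_k-\rho_k(z_k))$, $w_k=z_k$, where $\alpha=(20,30)$ and
\[
\rho_1(z)=\tfrac12z+\tfrac34z^3,\qquad \rho_2(z)=\tfrac23z+\tfrac16z^3.
\]
Take the mechanical energies and the integrals of the $\rho_k$ as storage functions. Then Assumptions~\ref{as:obs}--\ref{as:growth} hold and the network is nondegenerate. With $s_i=\kappa_i+b_i$,
\[
G=\mathcal Q\,\mathrm{diag}(s_i^{-1})\,\mathcal Q^T,\quad
K=\mathrm{diag}(2,\tfrac32),\quad r\approx0.5879.
\]
Since $\sigma_1$ is not monotone, some constant inputs give the first pendulum several equilibria.

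We show that $\Lambda\cap(0,1/r]=\emptyset$. In a steady state the three accelerations coincide. The velocities are bounded, so the accelerations tend to zero along some sequence of times. A limit point $\theta$ of the corresponding positions satisfies
\[
\sigma_i(\theta_i)=\lambda(\mathcal Q^Tz)_i,\qquad(\mathcal Q\theta)_k=\rho_k(z_k).
\]
The bounds $\sin\theta/\theta\geq-1/4$ and $1-\sin\theta/\theta\leq\theta^2/6$ give
\[
\theta\sigma_i(\theta)\leq\frac{\sigma_i(\theta)^2}{s_i}+d_i\sigma_i(\theta)^4,\quad
d_i=\frac{b_i}{6s_i(\kappa_i-b_i/4)^3}.
\]
Here $d_1<0.019$, $d_2<0.0014$ and $d_3<0.0006$. For $\lambda\leq1/r$ we have $\lambda G\leq K^{-1}$ and $\lambda^3<5$. Using $(z_2-z_1)^4\leq8(z_1^4+z_2^4)$, we obtain
\begin{align*}
z^TK^{-1}z+\tfrac34z_1^4+\tfrac16z_2^4
&=\lambda^{-1}\textstyle\sum_i\theta_i\sigma_i(\theta_i)\\
&\leq z^TK^{-1}z+0.16z_1^4+0.06z_2^4.
\end{align*}
Thus $z=0$ and $y=0$. By Theorem~\ref{thm:margin}(b), global consensus holds for $0<\lambda<1/r\approx1.701$. By Lemmas~\ref{lem:limit}(b) and~\ref{lem:lin}, even local consensus fails for $\lambda>1/r$.

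\subsection{Consensus without a steady-state gain bound}
The remaining examples have two nodes and one edge. The second plant is a stable scalar linear system with zero output and no input, and we omit its state. The first plant and the controller are
\[
\dot x=-\nabla V_p(x)+\nabla h_p(x)u,\qquad \dot z=v-\rho(z),
\]
with $w=z$ and $V_c(z)=\int_0^z\rho$. They satisfy (\ref{eq:diss}), since $\dot V_p=u\dot y-|\dot x|^2$ and $\dot V_c=v\dot z-\dot z^2$. Unless stated otherwise, $x=(y,\xi)\in\mathbb R^2$ and $\rho(z)=z$.

Let $V_p=(y-\sin\xi)^2+\xi^2/20+y^2/2$. Assumptions~\ref{as:obs}--\ref{as:growth} hold. In a steady state with $\lambda\leq2$, the equation for $y$ makes $\sin\xi$, and hence $\xi$, constant. The steady states are thus given by $z=y$ and
\[
y=\frac{2\sin\xi}{3-\lambda},\qquad
\frac{\xi}{10}=\frac{\lambda-1}{3-\lambda}\sin2\xi.
\]
Hence $|y|\leq2$ and $1\notin\Lambda$, so Theorem~\ref{thm:margin}(c) gives global consensus at $\lambda=1$. However, $\xi=3\pi/4$ gives a disagreeing steady state with $\lambda\approx0.38$. The gain bounds of \cite{SVP20} and \cite{GP22} therefore both fail.

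\subsection{The role of the hypotheses}\label{sec:counter}
In the first three examples below, $V_p=a(\xi)+b(\xi)y^2/2$. Then
\begin{gather*}
\dot y=-b(\xi)y+u,\qquad \dot\xi=-a'(\xi)-b'(\xi)y^2/2,\\
W_1=a(\xi)+(b(\xi)-1)y^2/2+(y-z)^2/2.
\end{gather*}
Constant $u$ and constant $w\neq0$ force $y=w$ and $b(\xi(t))\equiv u/w$.

\emph{1) The theorem of \cite{SVP20} is not global.} Let $a=\xi^2/(1+\xi^4)$. Let $b$ be smooth, with $b=2$ for $\xi\leq2$, $b'<0$ for $\xi>2$, and $b=1+e^{-\xi}$ for $\xi\geq3$. For $\xi>2$ we have $\dot\xi\geq|a'(\xi)|>0$, so $b(\xi(t))$ can be constant only with the value $2$. Thus (S1) and (S2) hold with $\gamma=1/2$, and $W_1$ is positive definite everywhere.

Take $\lambda=1$ and start from $y=z=1$, $\xi=3$. Then $y$ and $z$ remain in $[0,1]$, and $\frac{d}{dt}(y+z)\geq-e^{-\xi}(y+z)$. Moreover,
\[
\int_0^\infty e^{-\xi(t)}dt\leq\int_3^\infty\frac{e^{-\xi}}{|a'(\xi)|}\,d\xi<\infty.
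\]
Hence $y+z$ is bounded away from zero. Since $y\to0$ would imply $z\to0$, consensus fails. Radial unboundedness of $V_p$ therefore cannot be omitted from Assumption~\ref{as:growth}.

\emph{2) The set $\mathrm{cl}\,\Lambda$ cannot be replaced by $\Lambda$ in Theorem~\ref{thm:iff}.} Let $a=\xi^2/2$ and $b=1-\frac12\tanh((\xi-1)^3)$. Assumptions~\ref{as:obs}--\ref{as:well} hold, and the network is nondegenerate with $r=1/b(0)<1$. We have $b(\xi)=1$ only at $\xi=1$, where $\dot\xi=-1$, so $1\notin\Lambda$. Local consensus holds at $\lambda=1$ by Lemmas~\ref{lem:limit}(a) and~\ref{lem:lin}. However, $W_1<0$ when $\xi=2$ and $y=z$ is large, so global consensus fails by Lemma~\ref{lem:limit}(b).

\emph{3) Assumption~\ref{as:well} cannot be omitted.} Keep the same $b$. Let $a$ be smooth, positive definite and radially unbounded, with $a''(0)>0$ and $a'(1)<0$. For $\lambda$ near $1$, the equation $b(\xi)=\lambda$ has a single root. This root is near $1$, where $\dot\xi>0$ for every $y$. Hence $1\notin\mathrm{cl}\,\Lambda$, and conditions (ii) and (iii) hold at $\bar\lambda=1$. As before, $W_1$ takes negative values and global consensus fails.

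\emph{4) The condition $|h_c|/V_c\to0$ cannot be omitted.} Let $x$ be scalar, with $V_p=x^2/2$ and $h_p'(x)=(1-x^2)^2$. The map $\zeta(x)=x/(2h_p'(x))$ is an increasing diffeomorphism from $(-1,1)$ onto $\mathbb R$. Put $\rho=h_p\circ\zeta^{-1}$. Both storage functions are positive definite and radially unbounded. A constant $w$ forces $x=\zeta^{-1}(w)$ and $u=2w$, so (S1) and (S2) hold with $\gamma=1/2$. Nevertheless, at $\lambda=1$ the region $x\geq2$, $z\geq1$ is forward invariant. Indeed, $\dot x\geq7$ on its side $x=2$, and $\dot z>h_p(2)-h_p(1)>0$ throughout. Consensus fails in this region.

\section{Conclusion}
For networked nonlinear NI plants with OSNI edge controllers, positive definiteness of the closed-loop storage function near the origin follows from the remaining hypotheses of \cite{SVP20}. Under Assumptions~\ref{as:obs}--\ref{as:growth}, the infimum of the gains with a disagreeing steady state is the exact margin for global consensus. When the open-loop storage functions also have no critical points outside their zero sets, robust global consensus is equivalent to local consensus together with the absence of disagreeing steady states at nearby gains. For nondegenerate networks, the linearised DC gain test can replace local consensus in this criterion. The results do not in general decide global consensus at a gain in $\mathrm{cl}\,\Lambda\setminus\Lambda$.

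\end{document}
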